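\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\numberwithin{lem}{section}
\numberwithin{theo}{section}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}

\title{A short proof of the error bound for local polynomial regression with functional covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jirak, Kneip, Meister and Pahl have bounded the pointwise error of a regularized local polynomial estimator whose covariates lie in a Hilbert space. We give a short proof of their theorem. The weights of the estimator minimize a quadratic criterion that controls bias and variance at once. It therefore suffices to exhibit one good set of weights, and Lagrange interpolation at quantiles of the design provides one explicitly. Under the original assumptions, the argument gives a finite-sample bound on the mean squared error with a smaller power of the dimension parameter. Polynomial convergence rates follow for a larger class of designs.
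\end{abstract}

\section{Introduction}

Let $(X_j,Y_j)$, $j=1,\ldots,n$, be i.i.d.~observations from the regression model
\begin{equation} \label{eq:model}
Y_j \, = \, g(X_j) + \varepsilon_j\,, \qquad E(\varepsilon_j\mid X_j)=0\,, \qquad E(\varepsilon_j^2\mid X_j)\leq \sigma^2\,,
\end{equation}
in which the $X_j$ are Borel random elements of $L_2([0,1])$ and $\sigma^2$ is a constant. We are interested in the value of the smooth function $g:L_2([0,1])\to\mathbb{R}$ at a given point $x$.

For kernel methods in this model we refer to \cite{FV06}, and for locally linear methods to \cite{BG09} and \cite{BEM11}. Finite smoothness of $g$ typically allows only for sub-polynomial rates, see \cite{M12} and \cite{M16}. Jirak, Kneip, Meister and Pahl \cite{JKMP25} fit a local polynomial of degree $K-1$ in $J$ coordinates of the covariate. Their main result, Theorem 3.1 in \cite{JKMP25}, is an error bound that is explicit in $J$ and $K$ and leads to polynomial rates for supersmooth $g$. Their proof, the only one known to us, splits the error into four terms and controls them by an entry of the inverse of a regularized random Gram matrix. A second-order resolvent expansion passes to the expected Gram matrix. The corresponding entry of its inverse is then converted into an extremal problem for polynomials, which is treated by complex factorization, Jensen's inequality and an estimate of a singular integral.

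In this note we prove the theorem without these steps, and the expected Gram matrix does not appear at all. The key observation is that a covariate can be regarded as a uniformly chosen one among $K$ well separated nodes on its own ray from $x$. Weighting it by its Lagrange coefficient gives an explicit kernel of order $K$. One application of the Cauchy-Schwarz inequality then bounds the risk of the estimator in terms of the second moment of this kernel. As by-products, the bound holds for the mean squared error and for every $n\geq 2$, and the factor $J^{(8c_1+2)(K-1)}$ in \cite{JKMP25} is reduced to $J^{2(K-1)}$.

The estimator, the assumptions, the Taylor approximation and the idea of conditioning on a ray are due to \cite{JKMP25}. The variational description of ridge weights and their comparison with oracle weights are known from the theory of balancing estimators, see \cite{K20} and Section 1.1 of \cite{HMZ19}; a similar comparison is used for quadrature in \cite{B17}. For exchangeability arguments in ridge regression we mention \cite{MR22}. Higher-order kernels are obtained by extrapolation in \cite{SS77}. Interpolation at nodes that are spread out according to a measure is the classical tool for the Remez inequality and for sublevel set estimates, see \cite{B93}, \cite{CCW99} and \cite{R05}. Our contribution is the quantile kernel in Lemma \ref{L:kernel} and the reduction of the theorem to it.

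Section \ref{Meth} recalls the estimator and describes its weights. The error bound is derived in Section \ref{GAUB} and stated in Theorem \ref{T:1}, and Section \ref{PCR} applies it to supersmooth functions. Section \ref{Proofs} contains the remaining proofs.

\section{Methodology} \label{Meth}

Fix an orthonormal basis $\{\varphi_l\}_{l\geq 1}$ of $L_2([0,1])$ and integers $J,K\geq 1$. Let $\cN$ be the ball with centre $x$ and radius $\delta\in(0,1)$, where $P[X_1\in\cN]>0$. We write $|\cdot|$ for Euclidean norms, $\dagger$ for transposition, and
$$ X_j^* \, := \, X_j-x\,, \qquad Z_j \, := \, \big(\langle X_j^*,\varphi_l\rangle\big)_{l\leq J}\,, \qquad \Gamma_\cN \, := \, E\big(X_1^*\otimes X_1^* \mid X_1\in\cN\big)\,. $$
Suppose that $g$ has Fr\'echet derivatives $g^{(k)}(y;\cdot)$ on $\cN$ up to some order $\beta\in\{1,\ldots,K\}$, and that their norms as multilinear forms satisfy
\begin{equation} \label{eq:c3}
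\sum_{k=1}^{\beta-1} \frac{\delta^{k-1}}{(k-1)!} \, \big\|g^{(k)}(x;\cdot)\big\| \, \leq \, c_3
\end{equation}
for a constant $c_3$. This is implied by condition (3.9) in \cite{JKMP25}, where the sum runs up to $K-1$.

It is convenient to index monomials by words $\mathbf{l}=(l_1,\ldots,l_k)\in\{1,\ldots,J\}^k$ of length $0\leq k\leq K-1$. Define the vectors $\psi_j$ and $\bb$ by
$$ \psi_{j;\mathbf{l}} \, := \, 1_\cN(X_j)\, Z_{j,l_1}\cdots Z_{j,l_k}\,, \qquad
b_{\mathbf{l}} \, := \, \begin{cases} g^{(k)}(x;\varphi_{l_1},\ldots,\varphi_{l_k})/k!\,, & k<\beta\,,\\ 0\,, & k\geq\beta\,, \end{cases} $$
and let $\be$ be the unit vector of the empty word, so that $\bb^\dagger\be=g(x)$. Since $|Z_j|\leq\delta$ for $X_j\in\cN$ and there are $J^k$ words of length $k$, we have
\begin{equation} \label{eq:norms}
|\psi_j|^2 \, = \, 1_\cN(X_j)\sum_{k=0}^{K-1}|Z_j|^{2k} \, \leq \, \frac1{1-\delta^2}\,, \qquad
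|\bb|^2 \, \leq \, \sum_{k=0}^{\beta-1}\frac{J^k}{k!^2}\,\big\|g^{(k)}(x;\cdot)\big\|^2\,.
\end{equation}
The residuals $r_j := 1_\cN(X_j)\,g(X_j)-\bb^\dagger\psi_j$ are controlled by Taylor's formula.

\begin{lem} \label{L:res}
Under (\ref{eq:c3}),
$$ E\, r_1^2 \, \leq \, 2\,P[X_1\in\cN]\,\Big\{\frac{\delta^{2\beta}}{\beta!^2}\,\sup_{y\in\cN}\big\|g^{(\beta)}(y;\cdot)\big\|^2 \, + \, c_3^2\sum_{l>J}\langle\varphi_l,\Gamma_\cN\varphi_l\rangle\Big\}\,. $$
\end{lem}

The estimator of \cite{JKMP25} is written in terms of the multi-indices $\mathbf{k}\in\mathbb{N}_0^J$ with $k_1+\cdots+k_J\leq K-1$. Let $\xi$ be the matrix with entries $\xi_{j;\mathbf{k}} := 1_\cN(X_j)\prod_{l\leq J} Z_{j,l}^{k_l}$, let $\cS$ be the diagonal matrix with entries $\cS_{\mathbf{k},\mathbf{k}} := k_1!\cdots k_J!/(k_1+\cdots+k_J)!$, and let $\be_0$ be the unit vector of $\mathbf{k}=0$. With $Y:=(Y_1,\ldots,Y_n)^\dagger$, the estimator is
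\begin{equation} \label{eq:hatg}
\hat g(x) \, := \, \be_0^\dagger(\xi^\dagger\xi+\cS)^{-1}\xi^\dagger Y \, = \, \hat w^\dagger Y\,, \qquad \hat w \, := \, \xi\,(\xi^\dagger\xi+\cS)^{-1}\be_0\,.
\end{equation}
Observe that $\hat w_j=0$ if $X_j\notin\cN$.

The matrix $\Psi$ with rows $\psi_1^\dagger,\ldots,\psi_n^\dagger$ arises from $\xi$ by listing the $\mathbf{k}$th column $1/\cS_{\mathbf{k},\mathbf{k}}$ times. Hence $\Psi\Psi^\dagger=\xi\cS^{-1}\xi^\dagger$, and
$$ (I+\Psi\Psi^\dagger)\,\hat w \, = \, \xi\cS^{-1}(\cS+\xi^\dagger\xi)(\xi^\dagger\xi+\cS)^{-1}\be_0 \, = \, \xi\be_0 \, = \, \Psi\be\,. $$
These are the normal equations of a least squares problem. They say that
\begin{equation} \label{eq:D}
\hat w \quad\mbox{minimizes}\quad D(w) \, := \, |w|^2+\big|\Psi^\dagger w-\be\big|^2 \quad\mbox{over } w\in\mathbb{R}^n\,.
\end{equation}

\section{General Asymptotic Upper Bound} \label{GAUB}

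With $\varepsilon:=(\varepsilon_j)_{j\leq n}$ and $r:=(r_j)_{j\leq n}$, the definition of the residuals gives
$$ \hat g(x)-g(x) \, = \, \hat w^\dagger\varepsilon \, + \, \big\{\hat w^\dagger r+(\Psi^\dagger\hat w-\be)^\dagger\bb\big\}\,. $$
Given $X_1,\ldots,X_n$, the first term has mean zero and variance at most $\sigma^2|\hat w|^2\leq\sigma^2D(\hat w)$. The term in braces depends on the covariates only, and by the Cauchy-Schwarz inequality its square is at most $D(\hat w)\,(|r|^2+|\bb|^2)$. Thus,
\begin{equation} \label{eq:risk}
E\,|\hat g(x)-g(x)|^2 \, \leq \, E\big\{D(\hat w)\,(\sigma^2+|\bb|^2+|r|^2)\big\} \, = \, E\big\{D(\hat w)\,(\sigma^2+|\bb|^2+n\,r_1^2)\big\}\,,
\end{equation}
where the equality holds because $D(\hat w)=\min_w D(w)$ is a symmetric function of $X_1,\ldots,X_n$. By (\ref{eq:D}), the bound remains true when $\hat w$ is replaced by any other weights on the right side.

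To construct such weights we use the design condition (3.4) of \cite{JKMP25}. Take any norm $\|\cdot\|_\lambda$ on $\mathbb{R}^J$ and write $Z_1=R\,\Theta$, with radius $R:=\|Z_1\|_\lambda$ and direction $\Theta:=Z_1/R$ (put $\Theta:=0$ if $R=0$). The condition is that, under $P[\,\cdot\mid X_1\in\cN]$, the conditional law of $R$ given $\Theta$ has a Lebesgue density $p(\cdot\,;\Theta)$, and that
\begin{equation} \label{eq:design}
P[\mathfrak{E}] \, \geq \, P[X_1\in\cN]/c_2 \qquad\mbox{for}\qquad \mathfrak{E} \, := \, \Big\{X_1\in\cN,\ \sup_{t>0}\, t\,p(t;\Theta)\leq c_1J\Big\}\,,
\end{equation}
where $c_1,c_2>0$ are fixed constants. It provides a kernel of order $K$ for the design.

\begin{lem} \label{L:kernel}
Under (\ref{eq:design}) there is a measurable function $h:L_2([0,1])\to\mathbb{R}$ such that
$$ E\,h(X_1)\,\psi_1 \, = \, \be \qquad\mbox{and}\qquad E\,h(X_1)^2 \, \leq \, c_2\,A_{J,K}\,/\,P[X_1\in\cN]\,, $$
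where $A_{J,K} := K^2\exp(7c_1K)\,J^{2(K-1)}$.
\end{lem}

For $n\geq 2$ we choose the weights $w^* := \big(0,h(X_2),\ldots,h(X_n)\big)^\dagger/(n-1)$. Then $\Psi^\dagger w^*$ is an average of $n-1$ i.i.d.~vectors with mean $\be$, so that (\ref{eq:norms}) yields
$$ E\,D(w^*) \, \leq \, \frac{E\,h(X_1)^2+E\,h(X_1)^2|\psi_1|^2}{n-1} \, \leq \, \frac{4\,E\,h(X_1)^2}{n\,(1-\delta^2)}\,. $$
As $w_1^*=0$, the random variable $D(w^*)$ is independent of $r_1$. Therefore (\ref{eq:risk}) and Lemma \ref{L:kernel} give
\begin{equation} \label{eq:final}
E\,|\hat g(x)-g(x)|^2 \, \leq \, \frac{4c_2\,A_{J,K}}{1-\delta^2}\cdot\frac{\sigma^2+|\bb|^2+n\,E\,r_1^2}{n\,P[X_1\in\cN]}\,.
\end{equation}
This leads to the following result, whose second part is Theorem 3.1 of \cite{JKMP25}.

\begin{theo} \label{T:1}
Let $g$ be $\beta$ times Fr\'echet differentiable on $\cN$, where $1\leq\beta\leq K$, and let (\ref{eq:c3}) and (\ref{eq:design}) hold. Put
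$$ \rho_n \, := \, \frac{\sigma^2+\sum_{k=0}^{\beta-1}J^k\,\|g^{(k)}(x;\cdot)\|^2/k!^2}{n\,P[X_1\in\cN]} \, + \, \frac{\delta^{2\beta}}{\beta!^2}\,\sup_{y\in\cN}\big\|g^{(\beta)}(y;\cdot)\big\|^2 \, + \, \sum_{l>J}\langle\varphi_l,\Gamma_\cN\varphi_l\rangle\,. $$
Then, for all $n\geq 2$, $J\geq 1$ and $\delta\in(0,1)$, the estimator (\ref{eq:hatg}) obeys
\begin{equation} \label{eq:mse}
E\,|\hat g(x)-g(x)|^2 \, \leq \, \frac{8c_2\max\{1,c_3^2\}}{1-\delta^2}\cdot K^2\exp(7c_1K)\,J^{2(K-1)}\cdot\rho_n\,.
\end{equation}
In particular, let $J$, $K$, $\beta$ and $\delta$ depend on $n$ in any way such that $\delta$ stays bounded away from $1$. Then, uniformly in $g$,
\begin{equation} \label{eq:OP}
|\hat g(x)-g(x)|^2 \, = \, \mathcal{O}_P\Big(\exp\big(8c_1(K-1)\big)\cdot J^{(8c_1+2)(K-1)}\cdot\rho_n\Big)\,.
\end{equation}
\end{theo}

\section{Polynomial Convergence Rates} \label{PCR}

The smaller power of $J$ in (\ref{eq:mse}) improves the rates in Section 4 of \cite{JKMP25}. As there, fix $\delta\in(0,1)$, let $P[X_1\in\cN]$ be bounded away from zero, and suppose in addition to (\ref{eq:design}) that
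$$ \sup_{k\geq 0}\,\sup_{y\in\cN}\big\|g^{(k)}(y;\cdot)\big\| \, \leq \, C_0\,, \qquad \sum_{l=1}^\infty\exp(C_1\,l^\gamma)\,\langle\varphi_l,\Gamma_\cN\varphi_l\rangle \, \leq \, C_2\,, $$
with positive constants $C_0,C_1,C_2$ and $\gamma$. Gaussian covariates that meet the design conditions are described in Propositions 3.1 and 3.2 of \cite{JKMP25}. Condition (\ref{eq:c3}) holds with $c_3=eC_0$. Let $\gamma>1$ and take
$$ J \, \asymp \, (\log n)^{D_0}\,, \qquad \beta \, = \, K \, = \, \lfloor D_1(\log n)/\log\log n\rfloor\,, \qquad 1/\gamma<D_0<1\,,\quad D_1>0\,. $$
Then $A_{J,K}=n^{2D_0D_1+o(1)}$. The first term of $\rho_n$ is at most $n^{-1+o(1)}$, since $\sum_kJ^k/k!^2\leq e^J=n^{o(1)}$. The second is at most $C_0^2/K!^2=n^{-2D_1+o(1)}$ by Stirling's formula. The third is at most $C_2\exp(-C_1J^\gamma)=o(1/n)$. Hence (\ref{eq:mse}) shows that
$$ E\,|\hat g(x)-g(x)|^2 \, \leq \, n^{2D_0D_1-\min\{1,2D_1\}+o(1)}\,. $$
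Given any $\kappa<1-1/\gamma$, the choice $D_1=1/2$ with $D_0$ close enough to $1/\gamma$ yields
$$ E\,|\hat g(x)-g(x)|^2 \, = \, \mathcal{O}(n^{-\kappa})\,. $$
So the rate is polynomial for every $\gamma>1$, and neither the exponent nor the tuning depends on $c_1$. The conditions in \cite{JKMP25} require at least $\gamma>4c_1+1$.

\section{Proofs} \label{Proofs}

\begin{proof}[Proof of Lemma \ref{L:res}]
Let $T(v):=\sum_{k<\beta}g^{(k)}(x;v,\ldots,v)/k!$, and let $\Pi$ be the orthogonal projection onto the span of $\varphi_1,\ldots,\varphi_J$. If $X_1\notin\cN$, then $r_1=0$. Otherwise $\bb^\dagger\psi_1=T(\Pi X_1^*)$ by multilinearity. By (\ref{eq:c3}), the derivative of $T$ has norm at most $c_3$ on the ball $\{\|v\|\leq\delta\}$. Taylor's formula for $s\mapsto g(x+sX_1^*)$ and the mean value theorem for $T$ give
$$ |r_1| \, \leq \, |g(X_1)-T(X_1^*)|+|T(X_1^*)-T(\Pi X_1^*)| \, \leq \, \frac{\delta^\beta}{\beta!}\,\sup_{y\in\cN}\big\|g^{(\beta)}(y;\cdot)\big\|+c_3\,\|X_1^*-\Pi X_1^*\|\,. $$
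Now square and use $E\big(\|X_1^*-\Pi X_1^*\|^2\mid X_1\in\cN\big)=\sum_{l>J}\langle\varphi_l,\Gamma_\cN\varphi_l\rangle$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:kernel}]
We condition on $\mathfrak{E}$ and on $\Theta$. The second constraint in $\mathfrak{E}$ involves $\Theta$ only, so $R$ still has the density $p(\cdot\,;\Theta)$. Its distribution function $F$ is continuous, and hence $F(R)$ is uniform on $(0,1)$. Split
$$ K\,F(R) \, = \, \nu+U $$
into its integer part $\nu$ and its fractional part $U$. Then $\nu$ is uniform on $\{0,\ldots,K-1\}$ and independent of $U$. Using the quantile function $F^{-1}$, define nodes and Lagrange coefficients by
$$ t_i \, := \, F^{-1}\Big(\frac{i+U}K\Big)\,, \qquad L_i \, := \, \prod_{m\neq i}\frac1{1-t_i/t_m}\,, \qquad i,m\in\{0,\ldots,K-1\}\,. $$
They are measurable functions of $(\Theta,U)$. Almost surely, $0<t_0<\cdots<t_{K-1}$ and $R=t_\nu$. We put
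$$ h(X_1) \, := \, K\,L_\nu\,/\,P[\mathfrak{E}] \quad\mbox{on } \mathfrak{E}\,, \qquad h(X_1) \, := \, 0 \quad\mbox{otherwise}\,. $$
Let $Q$ be a polynomial on $\mathbb{R}^J$ of degree at most $K-1$. Averaging over $\nu$ and applying Lagrange's interpolation formula to $t\mapsto Q(t\Theta)$ at $t=0$, we get
$$ E\,h(X_1)\,Q(Z_1) \, = \, E\big(K\,L_\nu\,Q(t_\nu\Theta)\mid\mathfrak{E}\big) \, = \, E\Big(\sum_{i=0}^{K-1}L_i\,Q(t_i\Theta)\;\Big|\;\mathfrak{E}\Big) \, = \, Q(0)\,. $$
For monomials $Q$ this is the first claim.

It remains to bound the $L_i$. Put $a:=c_1K$. On $\mathfrak{E}$ we have $p(t;\Theta)\leq c_1J/t$, so the nodes are separated:
$$ |i-m| \, = \, K\,|F(t_i)-F(t_m)| \, \leq \, aJ\,|\log(t_i/t_m)|\,. $$
Since $|1-e^v|\geq 1-e^{-|v|}$ for real $v$, and $J(1-s)\geq 1-s^J$ for $s\in[0,1]$, it follows that
$$ |1-t_i/t_m| \, \geq \, 1-e^{-|i-m|/(aJ)} \, \geq \, \big(1-e^{-|i-m|/a}\big)/J\,. $$
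For fixed $i$, each value $d=|i-m|$ occurs at most twice. Expanding the logarithm, as in the classical bound on the partition function (see e.g.~Chapter 14 of \cite{A76}), we obtain
$$ \log\frac{|L_i|}{J^{K-1}} \, \leq \, -2\sum_{d=1}^\infty\log\big(1-e^{-d/a}\big) \, = \, 2\sum_{k=1}^\infty\frac1{k\,(e^{k/a}-1)} \, \leq \, 2a\sum_{k=1}^\infty\frac1{k^2} \, \leq \, \frac{7a}2\,. $$
Thus $K^2L_\nu^2\leq A_{J,K}$, so that $E\,h(X_1)^2\leq A_{J,K}/P[\mathfrak{E}]$. The second claim follows from (\ref{eq:design}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:1}]
Inserting (\ref{eq:norms}) and Lemma \ref{L:res} into (\ref{eq:final}) gives (\ref{eq:mse}). As $K^2\leq 2c_1^{-2}\exp(c_1K)$, we have
$$ A_{J,K} \, \leq \, 2c_1^{-2}e^{8c_1}\cdot\exp\big(8c_1(K-1)\big)\cdot J^{(8c_1+2)(K-1)}\,. $$
Markov's inequality now yields (\ref{eq:OP}), with constants that depend only on $c_1$, $c_2$, $c_3$ and the upper bound on $\delta$.
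\end{proof}

\end{document}
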